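\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{On convex stability regions of polynomials\\
with any number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The region that the frequency response of a stable polynomial cuts out around
the origin is known to be described by a linear matrix inequality (LMI). It is
a stability region of a particular family with two parameters. We treat affine
families with any number of parameters. We show that a connected stability
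region is convex if and only if its closure is the projection of a set defined
by LMIs of size two, and we give a frequency test for this property. For a
convex region with $r$ unstable roots, size $r+2$ suffices, and this is optimal
for every $r$. With three or more independent parameters, the projection can be
avoided only for polyhedra.
\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1em]
Polynomial, stability region, convexity, linear matrix inequality,
second-order cone.
\end{center}

\section{Introduction}

Consider the affine family
\[
p(s,k)=p_0(s)+k_1p_1(s)+\cdots+k_mp_m(s),\qquad k\in\R^m,
\]
where $p_i\in\mathbb C[s]$ and $\deg p_i\le n=\deg p_0$. Suppose that $p_0$ has
no root on the imaginary axis, and let $r$ be the number of its roots in the
open right half-plane. Thus $r=0$ means that $p_0$ is stable. Let $\cC$ be the
set of $k$ for which $p(\cdot,k)$ has an imaginary root or degree less than
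$n$. We call the component $\cD$ of $\R^m\setminus\cC$ containing the origin
the \emph{cell} of $p_0$, and we write $\cP$ for its closure. Every polynomial
of the cell has $r$ unstable roots. Throughout we assume that
\begin{itemize}
\item[(A1)] $p_0,\ldots,p_m$ are linearly independent over $\R$;
\item[(A2)] the ratios $p_i/p_0$ are not all real on the imaginary axis.
\end{itemize}
The first condition says that no parameter is redundant and that no member of
the family is zero. The second follows from the first when $r=0$, see the proof
of Lemma \ref{concave}.

For the family $p(s)-k_1-jk_2$, the set $\cC$ is the frequency response of $p$.
When $p$ is stable, Hamann and Barmish \cite{hamann} proved that $\cP$ is
convex, and Henrion \cite{henrion} described it by a linear matrix inequality
(LMI) built from B\'ezoutians. This construction was carried over to rational
plane curves in \cite{rigid} and to families with two parameters in
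\cite{sebek}, where the case of more parameters was left open. Certain
families, arising in PID control, are known to have polyhedral cells
\cite{ackermann}.

A \emph{lifted LMI with blocks of size $b$} describes a set as the projection
of the solution set of finitely many LMIs of size at most $b$. Blocks of size
two correspond to second-order cone programming. Scheiderer proved that they
suffice for every closed convex semialgebraic set in the plane \cite{plane},
and that size $1+\lfloor m/2\rfloor$ suffices for closed convex hulls of curves
in $\R^m$ \cite{curves}. In high dimension, however, a convex semialgebraic set
may need large blocks \cite{averkov}, or have no lifted LMI at all
\cite{shadows}.

We show that for a convex cell the block size is governed by the number of
unstable roots, whatever $m$ and $n$ may be. By Theorem \ref{main}, blocks of
size $r+2$ suffice, and Section \ref{sharp} shows that this is optimal for
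every $r$. In particular, a stable cell is convex exactly when its closure is
second-order cone representable, and the theorem also gives a frequency test
for this. Theorem \ref{nolift} determines the stable cells that need no
lifting: for $m\ge3$, only the polyhedra. Other convex stable cells exist for
every $m\ge 3$, see Section \ref{many}.

Theorem \ref{main} is the principal contribution. In its proof, the extraction
of squared linear factors with a positive cofactor is in the spirit of
\cite{plane,curves}, and Bernstein bases were combined with second-order cones
in \cite{harris}. Theorem \ref{nolift} is closer to earlier work. Its planar
case is essentially in \cite{rigid,sebek}. The geometric fact behind the case
$m\ge3$ is due to Kummer and Sinn \cite[Theorem 3.10]{kummer}: a hyperbolic
hypersurface swept out by a one-parameter family of linear spaces is a cone
over a plane curve. We include a direct proof for our setting.

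\section{Algebraic description of a convex cell}

Write
\[
g(\omega,k)=\frac{p(j\omega,k)}{p_0(j\omega)}
=1+x(\omega)\cdot k+j\,y(\omega)\cdot k,
\]
where $x,y\in\R(\omega)^m$ have no pole on the circle $\Rb=\R\cup\{\infty\}$.
Primes denote derivatives in $\omega$, and near $\infty$ we use the coordinate
$-1/\omega$. Unstable roots correspond to $\im\omega<0$. The set $\cC$ is the
union of the affine spaces
\[
L_\omega=\{k\in\R^m : 1+x(\omega)\cdot k=0,\ y(\omega)\cdot k=0\},
\qquad\omega\in\Rb .
\]

A frequency $\omega$ is \emph{singular} if $y(\omega)=0$. By (A2) there are at
most $2n$ such frequencies. Being connected, $\cD$ lies in the interior of the
polyhedron
\[
\Pi=\{k : 1+x(\omega)\cdot k\ge0\ \text{for all singular }\omega\}.
\]
At any other frequency, $L_\omega$ is empty or has dimension $m-2$. We call a
nonsingular $\omega$ \emph{active} if $L_\omega\cap\cP$ has nonempty interior
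relative to $L_\omega$. The set $\Omega$ of active frequencies is
semialgebraic. Let $T\subset\Rb$ be the closure of its interior. This is a
finite union of closed arcs, and it differs from $\Omega$ by a finite set.

\begin{lemma}\label{structure}
Let $\cD$ be convex. If $T$ is empty, then $\cP=\Pi$. Otherwise there are
unique $\theta,\mu\in\R(\omega)$ such that
\begin{equation}\label{tangent}
(x+\theta y)'=\mu y .
\end{equation}
The function $v=x+\theta y$ has no pole on $T$, and with
$c(\omega,k)=1+v(\omega)\cdot k$ we have
\begin{equation}\label{fdi}
\cP=\{k\in\Pi : c(\omega,k)\ge0\ \text{for all }\omega\in T\}.
\end{equation}
\end{lemma}

{\bf Proof:} Since $\cD$ is open and convex, it is the interior of $\cP$.
Suppose that $T$ is not empty. For $\omega\in\Omega$, take a supporting
hyperplane of $\cP$ at a relative interior point of $L_\omega\cap\cP$. It
contains $L_\omega$ and misses the origin. Hence there is a number
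$\theta(\omega)$ with
\[
1+(x(\omega)+\theta(\omega)y(\omega))\cdot k\ge0\qquad\text{for all }k\in\cP.
\]
Choose $\theta(\omega)$ of least modulus. Then $\theta$ is semialgebraic, hence
differentiable on open intervals that cover all but finitely many points of
$\Omega$. Let $\omega_0$ lie in such an interval and let
$k\in L_{\omega_0}\cap\cP$. The left-hand side above is minimal at
$\omega=\omega_0$, so $(x+\theta y)'(\omega_0)\cdot k=0$. These points $k$ span
the linear hyperplane $y(\omega_0)^\perp$. On the intervals we therefore have
\begin{equation}\label{linear}
x'+\theta y'=\lambda y
\end{equation}
for some scalar function $\lambda$.

If $y$ and $y'$ were dependent over $\R(\omega)$, then $y$ would be a multiple
of a constant vector, and by (\ref{linear}) $x'$ would be a multiple of the
same vector. For $k\in L_{\omega_0}$ the function $g(\cdot,k)$ would be
constant, hence zero, contrary to (A1). So Cramer's rule applied to
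(\ref{linear}) shows that $\theta$ and $\lambda$ agree with uniquely determined
rational functions outside a finite set. For these functions (\ref{linear})
holds identically, which is (\ref{tangent}) with $\mu=\lambda+\theta'$. As
$\cP$ contains a ball around the origin, $v$ is bounded on $T$. The inclusion
$\subset$ in (\ref{fdi}) follows by continuity.

For the other inclusion we allow $T$ to be empty. The union of the sets
$L_\omega\cap\cP$ over nonsingular $\omega\notin T$ has dimension at most
$m-2$, because all but finitely many of them are empty or of dimension less
than $m-2$. The boundary of $\cP$ is a topological hypersurface contained in
$\cC$, so its remaining points are dense in it. At each of them, one of the
inequalities defining the right-hand side of (\ref{fdi}) is tight. By
compactness of $T$, this is so at every boundary point. All these inequalities
are strict at the origin. Hence a ray from the origin violates one of them as
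soon as it leaves $\cP$. $\Box$

\medskip

If $\mu\equiv0$, then $v$ is constant and (\ref{fdi}) is a polyhedron. For any
solution of (\ref{tangent}) with $\mu\not\equiv0$, whether or not $\cD$ is
convex, we have $y\cdot k=c'/\mu$ and so
\begin{equation}\label{beta}
g=c+\beta c',\qquad \beta=\frac{j-\theta}{\mu}.
\end{equation}
This identity will transfer information on the roots of $p$ to the zeros of
$c$. That information comes from the classical rule for the angles of departure
of a root locus.

\begin{lemma}\label{order}
Let the rational function $G\not\equiv0$ have a zero of order $\ell\ge1$ at
$\omega_0\in\Rb$.
\begin{itemize}
\item[(i)] If $G+\eps$ has at most $r$ zeros in the open lower half-plane for
all small $\eps>0$, then $\ell\le2r+2$.
\item[(ii)] If $G+\eps$ has no zero there for all small real $\eps$, then
$\ell=1$ and $G'(\omega_0)$ is real.
\end{itemize}
\end{lemma}

{\bf Proof:} For $\eps>0$, exactly $\ell$ zeros of $G+\eps$ leave $\omega_0$,
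in equally spaced directions. At least $\lceil\ell/2\rceil-1$ of these
directions point strictly downwards, which gives (i). Both signs of $\eps$
together give $2\ell$ equally spaced directions. If none points strictly
downwards, there are only two, and they are horizontal. $\Box$

\medskip

Next we need a certificate of nonnegativity whose block size depends only on an
order of vanishing. Let $\cS_d(N,\delta)$ be the cone of polynomials
\[
\sum_{i+l\le N}u^i(\delta-u)^l\sigma_{il}(u),
\]
where each $\sigma_{il}$ is a sum of squares of real polynomials of degree at
most $d$. Its members are nonnegative on $[0,\delta]$, and the Gram matrices of
the $\sigma_{il}$ give it a lifted LMI with blocks of size $d+1$. The cone
grows when $d$ or $N$ increases and when $\delta>0$ decreases.

Fix a polynomial $Q$ that is positive on $[0,\delta_0]$, and integers $\nu\ge1$
and $M\ge\nu+\deg Q$. Let $\cA(\delta_0)$ be the closed cone of rational
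functions $f$ such that $Qf$ is a real polynomial of degree at most $M$,
$f\ge0$ on $[0,\delta_0]$, and the Taylor coefficients of $f$ at $0$ of order
less than $\nu$ are nonnegative.

\begin{lemma}\label{certificate}
Let $f_0\in\cA(\delta_0)$ have order $\rho\le\nu+2d$ at $0$, where $d\ge0$.
Then there are $N$ and $\delta>0$ such that $Qf\in\cS_d(N,\delta)$ for all
$f\in\cA(\delta_0)$ close enough to $f_0$.
\end{lemma}

{\bf Proof:} We start with an observation. If a polynomial $H_0$ of degree at
most $M$ has $H_0(0)>0$, then its Bernstein coefficients of degree $M$ on
$[0,\delta]$ tend to $H_0(0)$ as $\delta\to0$. So for small $\delta$ the cone
$\cS_0(M,\delta)$ contains all polynomials of degree at most $M$ near $H_0$. We
apply this to $Q$ and to $H_0=Qf_0/u^\rho$.

Suppose that $\rho\le\nu$. Let $a$ be the sum of the Taylor terms of $f$ of
order less than $\rho$. Then $Qf=Qa+u^\rho H$, where $a$ has nonnegative
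coefficients and $H\to H_0$ as $f\to f_0$. The observation gives the claim.
This covers $d=0$, and we proceed by induction on $d$.

Suppose that $\rho>\nu$. Now let $a$ be the sum of the Taylor terms of $f$ of
order less than $\nu$, and write
\[
Qf=Qa+u^\nu\pi H,
\]
where the real monic polynomial $\pi$, of degree $\rho-\nu\le2d$, collects the
roots of $Q(f-a)/u^\nu$ near $0$. As $f\to f_0$ we have $a\to0$,
$\pi\to u^{\rho-\nu}$ and $H\to H_0$. Fix $\delta_1\in(0,\delta_0]$ such that
$H_0$, and hence $H$, is positive on $[0,\delta_1]$.

If $\pi\ge0$ on $[0,\infty)$, then by the Markov--Luk\'acs theorem
$\pi=\sigma_0+u\sigma_1$ with sums of squares $\sigma_0,\sigma_1$ of degree at
most $2d$. The observation again gives the claim.

Otherwise $\pi$ is negative at some positive points, all of them close to $0$.
Since $f\ge0$, the polynomial $a$ is nonzero, so it is positive on
$(0,\infty)$. On $(0,\delta_1]$ the function $f/a$ is less than $1$ exactly
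where $\pi<0$, and it tends to $1$ at $0$. It therefore attains a minimum
$\lambda\in[0,1)$ at an interior point $\tau$, and $\tau\to0$ as $f\to f_0$.
Thus
\[
f=\lambda a+(u-\tau)^2\tilde f ,
\]
where $Q\tilde f$ is a polynomial of degree at most $M$, nonnegative on
$[0,\delta_1]$. Below order $\nu$, the Taylor coefficients of $\tilde f$ are
those of $(1-\lambda)a/(\tau-u)^2$, which are nonnegative. Hence
$\tilde f\in\cA(\delta_1)$. As $f\to f_0$, the function $\tilde f$ tends to
$f_0/u^2\in\cA(\delta_1)$, whose order is at most $\nu+2(d-1)$. By induction
$Q\tilde f$ lies in a cone $\cS_{d-1}(N,\delta)$ independent of $f$. After
enlarging $N$ and reducing $\delta$, we obtain $Qf\in\cS_d(N,\delta)$. $\Box$

\section{Convexity and LMI representations of a cell}

We first examine how a stable cell can fail to be convex. The shrinking
triangle below is the one used in proofs of the Tietze--Nakajima theorem.

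\begin{lemma}\label{concave}
Let $r=0$ and suppose that $\cD$ is not convex. Then there are affine
coordinates $(u,t)\in\R^{m-1}\times\R$ centred at a boundary point $k^*$, and a
cylinder around $k^*$ over a ball $U\subset\R^{m-1}$, in which the following
holds.
\begin{itemize}
\item[(i)] The zeros of $g(\cdot,k^*)$ on $\Rb$ are simple. Their analytic
continuations $z_i(k)$ are such that $\im z_i$ has the sign of $t-\psi_i(u)$,
with $\psi_i$ analytic on $U$.
\item[(ii)] The real functions $\omega_i(u)=z_i(u,\psi_i(u))$ have no critical
point.
\item[(iii)] $\cP$ is given by $t\ge\psi(u)=\max_i\psi_i(u)$, and $\psi$ is not
convex.
\end{itemize}
In particular, $\cP$ is not convex.
\end{lemma}

{\bf Proof:} Let $a\in\cD$ and $k\ne a$. The quotient $g(\cdot,k)/g(\cdot,a)$
has no pole in the closed lower half-plane, including $\infty$. If it were real
at infinitely many frequencies, it would be a real rational function without
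poles, hence a real constant, contrary to (A1). So a line through a point of
$\cD$ meets $\cC$ in a finite set. Taking $a=0$ also proves (A2).

As $\cD$ is polygonally connected but not convex, there is a triangle with
sides $[b,a_1]$ and $[b,a_2]$ in $\cD$ and $[a_1,a_2]\not\subset\cD$. Shrinking
it towards $b$, we may assume that all its points off the side $[a_1,a_2]$ lie
in $\cD$, while some $k^*$ strictly between $a_1$ and $a_2$ lies in $\cC$. This
side is contained in $\cP$, so its polynomials have no root in the open right
half-plane.

Apply Lemma \ref{order}(ii) to $g(\cdot,k^*)/g(\cdot,a_1)$. Each zero
$\omega^*\in\Rb$ of $g(\cdot,k^*)$ is then simple, and the affine function
\[
\lambda(k)=-\frac{g(\omega^*,k)}{g'(\omega^*,k^*)}
\]
is real and nonzero at $a_1$. It vanishes at $k^*$, so it is real of the
opposite sign at $a_2$. Note that $\lambda(k)$ is the derivative at $k^*$ of the
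corresponding zero $z_i$ in the direction $k-k^*$. Stability along $(k^*,b]$
gives $\im\lambda(b)\ge0$. If $\lambda(b)$ were real, $\lambda$ would vanish
somewhere on $[a_1,b]\cup[b,a_2]\subset\cD$, which is impossible. So
$\im\lambda(b)>0$.

Take the $t$-axis along $b-k^*$ and let the $u$-space contain $a_1-k^*$. The
implicit function theorem gives (i). In the direction $a_1-k^*$, the derivative
of $\psi_i$ at $0$ vanishes and that of $\omega_i$ is $\lambda(a_1)\ne0$. This
gives (ii) for small $U$. In a small cylinder the stable polynomials are given
by $t>\psi(u)$. This set is connected and meets $\cD$, so it lies in $\cD$.
Finally $\psi(0)=0$, whereas $\psi<0$ at all other nearby points of
$[a_1,a_2]$, since only finitely many points of this side are in $\cC$. Hence
$\psi$ is not convex. $\Box$

\medskip

We come to the main theorem.

\begin{theorem}\label{main}
If $\cD$ is convex, then $\cP$ has a lifted LMI with blocks of size $r+2$.
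If $p_0$ is stable, the following are equivalent:
\begin{itemize}
\item[(a)] $\cD$ is convex;
\item[(b)] $\cP$ is convex;
\item[(c)] $\cP$ has a lifted LMI with blocks of size two;
\item[(d)] either $T$ is empty, or (\ref{tangent}) has a solution
$\theta,\mu\in\R(\omega)$ with $\mu\ge0$ on $T$ away from its poles.
\end{itemize}
\end{theorem}

{\bf Proof:} \emph{The lifted LMI.} By Lemma \ref{structure} we may assume that
$T\ne\emptyset$ and $\mu\not\equiv0$. Let $K\subset\R^{m+1}$ be the closed cone
generated by $\{1\}\times\cP$. For $\kappa=(k_0,k)$, define $g(\omega,\kappa)$
and $c(\omega,\kappa)$ by replacing the constant term $1$ with $k_0$. Identity
(\ref{beta}) remains valid. Let $\kappa\in K$ be nonzero. Then
$g(\cdot,\kappa)\not\equiv0$ by (A1). For $\eps>0$ the point $(k_0+\eps,k)$ is
interior to $K$, so $g(\cdot,\kappa)+\eps$ is a positive multiple of
$g(\cdot,\tilde k)$ for some $\tilde k\in\cD$. By Lemma \ref{order}(i), the
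zeros of $g(\cdot,\kappa)$ on $\Rb$ have order at most $2r+2$.

Fix $\omega_0\in T$ and a coordinate $u=\pm(\omega-\omega_0)$, or
$u=\pm1/\omega$ if $\omega_0=\infty$, such that some interval
$0\le u\le\delta_0$ lies in $T$. Regard $v$ as a function of $u$, and let $Q$
be a common denominator of its entries that is positive on $[0,\delta_0]$. Let
$\nu\ge1$ be the order of the vector $v(u)-v(0)$ at $0$. The Taylor
coefficients of $c(\cdot,\kappa)$ of orders $1,\ldots,\nu-1$ vanish. Hence, for
a suitable $M$, we have $c(\cdot,\kappa)\in\cA(\delta_0)$ for all
$\kappa\in K$.

In this coordinate (\ref{beta}) reads $g=c+\tilde\beta\,\partial_uc$ with
$\tilde\beta$ rational. Since $\tilde\beta\,\partial_uv=x+jy-v$ is regular at
$0$, the function $\tilde\beta$ has a pole of order at most $\nu-1$ there. So
if $c(\cdot,\kappa)$ has order $\rho$ at $0$, then $g(\cdot,\kappa)$ has order
at least $\rho-\nu$. It follows that
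\[
\rho\le\nu+2(r+1)\qquad\text{for all nonzero }\kappa\in K.
\]
Lemma \ref{certificate} with $d=r+1$ therefore applies at each point of the
compact set $\{\kappa\in K:\|\kappa\|=1\}$. A finite subcover gives $N$ and
$\delta\in(0,\delta_0]$ such that
\begin{equation}\label{local}
Q\,c(\cdot,k)\in\cS_{r+1}(N,\delta)
\end{equation}
for all $k\in\cP$. Conversely, (\ref{local}) implies $c(\cdot,k)\ge0$ for
$0\le u\le\delta$. The one or two intervals obtained in this way at $\omega_0$
form a neighbourhood of $\omega_0$ in $T$, so finitely many such intervals cover
$T$. By (\ref{fdi}), the corresponding conditions (\ref{local}) together with
$k\in\Pi$ describe $\cP$. They form a lifted LMI with blocks of size $r+2$.

\medskip

From now on $r=0$. We have just shown that (a) implies (c). Clearly (c) implies
(b), and (b) implies (a) by Lemma \ref{concave}.

To treat (d), consider a solution of (\ref{tangent}) with $\mu\not\equiv0$.
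Call $\omega_0\in\R$ \emph{regular} if $\theta$ and $\mu$ are finite there and
$\mu(\omega_0)\ne0$. By (\ref{beta}), at a regular frequency $g=0$ is
equivalent to $c=c'=0$, and then $g'=\beta c''$. Let a regular $\omega_0$ be a
simple zero of $g(\cdot,k)$, and put $k_\eps=k/(1+\eps)$. Since
$(1+\eps)g(\cdot,k_\eps)=g(\cdot,k)+\eps$, the nearby zero $z$ of
$g(\cdot,k_\eps)$ satisfies
\begin{equation}\label{shift}
\im z=\frac{\eps\,\mu(\omega_0)}{(1+\theta(\omega_0)^2)\,c''(\omega_0,k)}
+O(\eps^2).
\end{equation}

\emph{(a) implies (d).} By Lemma \ref{structure} we may again assume that
$T\ne\emptyset$ and $\mu\not\equiv0$. Let $\omega_0$ be a regular interior
point of $\Omega$ and let $k\in L_{\omega_0}\cap\cP$. The function $c(\cdot,k)$
is nonnegative near $\omega_0$, so it vanishes there to even order. By
(\ref{beta}) the order of $g(\cdot,k)$ is one less, and it is at most two by
Lemma \ref{order}(i). So this order is one and $c''(\omega_0,k)>0$. For
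$\eps>0$ we have $k_\eps\in\cD$, and (\ref{shift}) gives $\mu(\omega_0)>0$.
Such frequencies are dense in $T$.

\emph{(d) implies (a).} Suppose that $\cD$ is not convex, and use the notation
of Lemma \ref{concave}. Let $Z\subset U$ be the union of the zero sets of those
differences $\psi_i-\psi_l$ that are not identically zero. Near a point
$u\notin Z$, the function $\psi$ equals a single $\psi_i$. The level set of
$\omega_i$ through $u$ then lifts to a manifold of dimension $m-2$ in
$L_{\omega_i(u)}\cap\cP$. So $\omega_i(u)$ is active unless it is singular. As
$\omega_i$ is an open map, $T$ is not empty, and the second alternative of (d)
holds.

Add finitely many level sets of the functions $\omega_i$ to $Z$. It remains the
zero set of a nonzero analytic function. We can thus arrange that, for
$u\notin Z$ and $i$ as above, $\omega_0=\omega_i(u)$ is a finite point of $T$
at which $\theta$ is finite, and that $\omega_0$ is regular if
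$\mu\not\equiv0$.

We claim that $\psi$ is convex near each $u\notin Z$. If $\mu\equiv0$, its
graph lies locally in the fixed hyperplane $1+v\cdot k=0$. Otherwise
$\mu(\omega_0)>0$. Put $k^0=(u,\psi(u))$ and let $\sigma$ be the sign of
$c''(\omega_0,k^0)\ne0$. For a small closed interval $J$ around $\omega_0$ and
$k$ near $k^0$, the function $\sigma c(\cdot,k)$ is strictly convex on $J$ with
an interior minimizer. Therefore the concave function
\[
\gamma(k)=\min_{\omega\in J}\sigma c(\omega,k)
\]
vanishes exactly when $g(\cdot,k)$ has a zero in $J$, that is, on the graph of
$\psi_i$. At $k^0/(1+\eps)$, both $\gamma$ and, by (\ref{shift}), $\im z_i$
have the sign of $\sigma\eps$. So near $k^0$ the side $t>\psi_i(u)$ of the
graph coincides with the convex set $\{\gamma>0\}$. This proves the claim.

A closed segment in $U$ with an endpoint outside $Z$ meets $Z$ in finitely many
points. At those points the left derivative of $\psi$ along the segment does
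not exceed the right derivative, because $\psi$ is a maximum of smooth
functions. So $\psi$ is convex on every such segment, and by continuity on $U$.
This contradicts Lemma \ref{concave}. $\Box$

\medskip

The proof uses compactness and does not bound the number of blocks. If larger
blocks are allowed, a convex cell has a lifted LMI with $O(n)$ blocks of size
$O(n)$, independently of $m$. This is clear if $T$ is empty or $\mu\equiv0$.
Otherwise, replace $T$ in (\ref{fdi}) by the set $T^*$ of all $\omega$ at which
$v$ is finite and $c(\omega,\cdot)\ge0$ on $\cP$. By Cramer's rule, $v$ and
$\beta$ have a common denominator and numerators of degree $O(n)$. On an
interval free of their poles, $T^*$ is connected. Indeed, if it were not, some
$c(\cdot,k)$ with $k\in\cP$ would have a negative local minimum. There $g=c<0$
by (\ref{beta}), so the open segment from $0$ to $k$ would meet $\cC$. Hence
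$T^*$ consists of $O(n)$ intervals, and the Markov--Luk\'acs theorem applies on
each.

\medskip

We turn to LMIs without lifting. Suppose that $m=2$ and
$\det[x\ y]\not\equiv0$; the latter holds whenever $T\ne\emptyset$. Solving the
equations of $L_\omega$ gives a rational curve $k(\omega)$, which is
nonconstant by (A1). By L\"uroth's theorem,
\begin{equation}\label{luroth}
k(\omega)=\Bigl(\frac{q_1}{q_0},\frac{q_2}{q_0}\Bigr)(\phi(\omega)),
\end{equation}
where $\phi\in\R(\omega)$, the real polynomials $q_0,q_1,q_2$ have no common
root, and $(q_1/q_0,q_2/q_0)$ is injective outside a finite subset of
$\mathbb C$. Let $e=\max\deg q_i$, and define polynomials $q_\pm$ by
$q_\pm(jt)=q_1(t)\pm jq_2(t)$.

For real polynomials $a,b$ of degree at most $e$, the B\'ezoutian $B(a,b)$ is
the $e\times e$ coefficient matrix of $(a(t)b(w)-a(w)b(t))/(t-w)$. It is
singular exactly when $a$ and $b$, viewed as forms of degree $e$, have a common
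projective root. By Hermite's criterion, $B(q_1,q_2)$ is definite if $q_+$ or
$q_-$ is stable of degree $e$. In that case we choose the sign of the affine
pencil
\[
F(k)=\pm B(q_1-k_1q_0,\,q_2-k_2q_0)
\]
of \cite{henrion,sebek} so that $F(0)\succ0$.

\begin{theorem}\label{nolift}
\mbox{}
\begin{itemize}
\item[(i)] Let $\cD$ be convex, and let $\cP$ be described by an LMI of any
size without lifting. Then either $\cP$ is a polyhedron, or $m=2$ and one of
$q_\pm$ is stable of degree $e$.
\item[(ii)] If $p_0$ is stable, $m=2$ and one of $q_\pm$ is stable of degree
$e$, then $\cP=\{k\in\Pi:F(k)\succeq0\}$.
\end{itemize}
In particular, if $p_0$ is stable and $m\ge3$, then $\cP$ is described by an
LMI without lifting if and only if it is a polyhedron.
\end{theorem}

{\bf Proof:} (i) We use only that an LMI set is rigidly convex \cite{hv}: there
is a real polynomial $f$ vanishing on the boundary of $\cP$, with $f(0)\ne0$,
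such that $t\mapsto f(tk)$ has only real roots for every $k\in\R^m$.

Suppose that $\cP$ is not a polyhedron. By Lemma \ref{structure},
$T\ne\emptyset$ and $\mu\not\equiv0$. In particular $m\ge2$. For infinitely
many real $\omega$, the polynomial $f$ vanishes on the space
\[
1+v(\omega)\cdot k=0,\qquad v'(\omega)\cdot k=0
\]
of dimension $m-2$. Solve these equations for two coordinates of $k$ and
substitute in $f$. The result is rational in $\omega$, hence identically zero.
So $f$ vanishes on all complex solutions $k$, for all but finitely many
$\omega\in\mathbb C$.

Fix such an $\omega$, and let $k$ be real with $v'(\omega)\cdot k=0$. If
$v(\omega)\cdot k\ne0$, then $-1/(v(\omega)\cdot k)$ is a root of
$t\mapsto f(tk)$. Hence $v(\omega)\cdot k$ is real. This shows that
$\im v(\omega)$ lies in the span of $\re v'(\omega)$ and $\im v'(\omega)$.

Suppose that $m\ge3$, and let $w$ consist of the first three entries of $v$.
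The rational function
\[
\det[\,w(\zeta)-w(\omega),\ w'(\omega),\ w'(\zeta)\,]
\]
vanishes for $\zeta=\bar\omega$, and therefore identically. Its expansion at
$\zeta=\omega+h$ is $-\frac{h^4}{12}\det[w',w'',w''']+O(h^5)$. So the entries
of $w'$ have zero Wronskian, and $v'\cdot k\equiv0$ for some real $k\ne0$. By
(\ref{beta}), $g(\cdot,k)$ is a real constant, contrary to (A1).

Hence $m=2$ and $f(q_1/q_0,q_2/q_0)\equiv0$. Since $f(0)\ne0$, the forms
$q_1,q_2$ have no common projective root, so $q_1/q_2$ has degree $e$. If it
took a real value at a nonreal point $t$, it would do so at infinitely many, by
the open mapping theorem. Almost all of these give a zero of $f$ on a real line
through the origin, and such a zero is real. Then $t$ and $\bar t$ would have
the same image, contradicting injectivity. So $q_1/q_2$ maps the upper and
lower half-planes onto these two half-planes, in some order. Consequently one
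of $q_1\pm jq_2$ has $e$ roots in the upper half-plane, as claimed.

(ii) As $\phi$ maps the Riemann sphere onto itself, $\det F(k)=0$ exactly when
$k=k(\omega)$ for some $\omega\in\mathbb C\cup\{\infty\}$. If $k$ is real, we
may conjugate and take $\omega$ in the closed lower half-plane. There $g$ has
no pole, so $g(\omega,k)=0$ and $k\notin\cD$. By connectedness, $\cD$ is
contained in $\{k\in\operatorname{int}\Pi:F(k)\succ0\}$. This convex set misses
$\cC$, because a nonempty $L_\omega$ with $\omega$ nonsingular is the point
$k(\omega)$. Hence it equals $\cD$, and we take closures.

The last assertion follows from (i) and Lemma \ref{concave}. $\Box$

\section{Examples}

\subsection{Frequency response of a stable polynomial}

Let $p(s,k)=p(s)-k_1-jk_2$ with $p$ stable of degree at least two, and put
$P(\omega)=p(j\omega)$. Here $\Pi=\R^2$, and (\ref{tangent}) holds with
\[
c=1-\frac{\im((k_1-jk_2)P')}{\im(\overline PP')},\qquad
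\mu=\frac{|P|^2\,\im(\overline{P'}P'')}{(\im(\overline PP'))^2}.
\]
By the Gauss--Lucas theorem the roots of $P'$ lie in the upper half-plane, so
$\mu>0$. Test (d) thus recovers the convexity result of \cite{hamann}. The
proof of Theorem \ref{nolift}(ii) does not use injectivity in (\ref{luroth}),
so we may take $\phi(\omega)=\omega$ and $q_+=p$. This recovers the LMI of
\cite{henrion}.

The converse stated in \cite{henrion} has to be read up to reparametrization,
as in Theorem \ref{nolift}(i). Indeed, the unstable polynomials $p(-s)$ and
$p(s^3)$ have the same frequency response as $p$.

\subsection{Stable polynomials with three or more parameters}\label{many}

For each $m\ge3$ we construct a real family whose stable cell is convex but not
polyhedral. Let $h_0(t)$ be a real monic polynomial of degree $m$ with $m-1$
distinct positive critical points and positive critical values. Choose
$t_1<\cdots<t_{m-2}$ separating these points, and put $t_0=0$. In this example
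primes denote derivatives in $t$. By interpolation, choose a real polynomial
$R$ of degree at most $m-2$ with $h_0+Rh_0'<0$ at every $t_i$. For $h$ real and
monic of degree $m$, set
\[
A=h+Rh',\qquad E=h'\prod_{i=1}^{m-2}(t-t_i),\qquad
p(s)=A(-s^2)\pm sE(-s^2).
\]
The parameters are the coefficients of $h-h_0$. Condition (A1) holds, and $p$
always has degree $4m-5$. Let $J=[t_0,\infty)$ for even $m$ and
$J=[t_1,\infty)$ for odd $m$, so that $h_0'<0$ at the left end of $J$. We claim
that, for a suitable sign, the cell is stable and equal to the open convex set
\[
\cE=\{h : h>0\text{ on }J,\ A(t_i)<0\text{ for }0\le i\le m-2\}\ni h_0 .
\]

On $\cE$ we have $h'(t_i)\ne0$ whenever $t_i\in J$, so these numbers keep their
signs. Thus $h'$ has a root in each interval $(t_i,t_{i+1})\subset J$, where
$t_{m-1}=\infty$. For odd $m$, the remaining root is a local maximum to the
left of $t_1$, where $A=h>h(t_1)>0$. It therefore cannot reach $0$, and stays
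positive. So $A$ alternates in sign at the $2m-2$ points formed by $0$ and the
roots of $E$. Since $\deg A\le2m-3$, the polynomials $A(\omega^2)$ and
$\omega E(\omega^2)$ have real, simple and interlacing roots. By the
Hermite--Biehler theorem, $p$ is stable on $\cE$ for one choice of sign. On the
boundary of $\cE$, either some $A(t_i)$ vanishes or $h$ has a multiple root in
$J$. In both cases $p$ has an imaginary root. This proves the claim.

Let $h_1=h_0-\min_Jh_0$. The small translates $h_1(t-\eps)$ lie on the boundary
of $\cE$, while the midpoint of any two of them lies in $\cE$. So $\cP$ is not
a polyhedron. By Theorems \ref{main} and \ref{nolift}, it has a lifted LMI with
blocks of size two, but no LMI of any size without lifting.

For $m=3$, take $h=t^3-k_1t^2+k_2t-k_3$, $R=1$ and $t_1=4$, with the nominal
point moved to $k=(12,45,49.5)$. Up to sign, the family is
\begin{multline*}
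3s^7+s^6+(2k_1+12)s^5+(k_1-3)s^4\\
+(8k_1+k_2)s^3+(k_2-2k_1)s^2+4k_2s+k_3-k_2 .
\end{multline*}
Applying the Markov--Luk\'acs theorem to $h(4+u)$, we find that $k\in\cP$
exactly when $k_3\ge k_2$, $24k_1-5k_2+k_3\ge112$, and there are real $z_1,z_2$
with
\[
\begin{bmatrix}64-16k_1+4k_2-k_3&z_1\\ z_1&12-k_1-2z_2\end{bmatrix}\succeq0,
\quad
\begin{bmatrix}48-8k_1+k_2-2z_1&z_2\\ z_2&1\end{bmatrix}\succeq0 .
\]

\subsection{Polynomials with $r$ unstable roots}\label{sharp}

This example shows that the size $r+2$ in Theorem \ref{main} cannot be lowered
for any $r\ge0$. Put $d=r+1$ and $m=2d$, and define the family by
\[
p(j\omega,k)=2d\,h(\omega)-(\omega-j)h'(\omega),\qquad
h(\omega)=(1+\omega^2)^d+\sum_{i=1}^{2d}k_i\omega^{i-1}.
\]
The leading term is $(k_{2d}+2dj)\omega^{2d-1}$, so the degree is constant.
Conditions (A1) and (A2) hold, and $p_0(s)=2d(1-s)^r(1+s)^{r+1}$ has $r$
unstable roots. For real $\omega$, the equation $p(j\omega,k)=0$ means that
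$h(\omega)=h'(\omega)=0$. Hence $\cD$ is the convex set of positive monic
polynomials $h$ of degree $2d$.

Suppose that $\cP$ had a lifted LMI with blocks of size $d$. Homogenizing it
gives a cone of nonnegative polynomials, with the same block size, that
contains all those of degree exactly $2d$. A nonzero nonnegative binary form of
degree $2d$ has at most $d$ real projective zeros. So the cone of all
nonnegative forms of this degree is the sum of $d+1$ images of our cone under
rotations of the two variables, and it too has a lifted LMI with blocks of size
$d$. But Averkov \cite[Corollary 4]{averkov} proved that it requires blocks of
size $d+1$. Thus $\cP$ requires size $d+1=r+2$.

\section{Conclusion}

The link between stability and LMIs found in \cite{henrion} for the frequency
response extends to affine families with any number of parameters, provided
that lifting is allowed. A convex cell with $r$ unstable roots has a lifted LMI
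with blocks of size $r+2$, and no smaller size works in general. Stability is
therefore the only value of $r$ that guarantees a second-order cone
representation. For stable cells, convexity is decided by the identity
(\ref{tangent}) and the sign of one rational function on the active
frequencies. Without lifting, the extension to more than two parameters
considered in \cite{sebek} is possible only for polyhedra.

We do not know whether the number of blocks of size $r+2$ can be bounded in
terms of $n$ alone.

\begin{thebibliography}{99}

\bibitem{ackermann} J. Ackermann, D. Kaesbauer. Stable polyhedra in parameter
space. Automatica 39:937--943, 2003.

\bibitem{averkov} G. Averkov. Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra
Geom. 3, 2019. arXiv:1806.08656.

\bibitem{hamann} J. C. Hamann, B. R. Barmish. Convexity of frequency response
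arcs associated with a stable polynomial. IEEE Trans. Autom. Control 38, 1993.

\bibitem{harris} M. T. Harris, P. A. Parrilo. Improved nonnegativity testing in
the Bernstein basis via geometric means. arXiv:2309.10675, 2023.

\bibitem{hv} J. W. Helton, V. Vinnikov. Linear matrix inequality representation
of sets. Comm. Pure Appl. Math. 60(5):654--674, 2007.

\bibitem{henrion} D. Henrion. On convexity of the frequency response of a
stable polynomial. arXiv:0709.1064, 2007.

\bibitem{rigid} D. Henrion. Detecting rigid convexity of bivariate polynomials.
arXiv:0801.3592, 2008.

\bibitem{sebek} D. Henrion, M. \v Sebek. Plane geometry and convexity of
polynomial stability regions. arXiv:0801.2499, 2008.

\bibitem{kummer} M. Kummer, R. Sinn. Hyperbolic secant varieties of M-curves.
arXiv:2002.00486, 2020.

\bibitem{shadows} C. Scheiderer. Spectrahedral shadows. SIAM J. Appl. Algebra
Geom. 2, 2018.

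\bibitem{plane} C. Scheiderer. Second-order cone representation for convex
subsets of the plane. arXiv:2004.04196, 2020.

\bibitem{curves} C. Scheiderer. Convex hulls of curves in $n$-space.
arXiv:2410.02359, 2024.

\end{thebibliography}

\end{document}
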